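# Pilot-Free ISAC Super-Resolution Without Separation: Near-Matching SNR Bounds for Independent QAM Messages

Claude

*Autonomous unpublished manuscript*

**Abstract.** The lifted atomic norm receiver of Valiulahi, Masouros and Petropulu for integrated sensing and communication (ISAC) requires well-separated targets. We show that separation is unnecessary when the $K$ targets carry independent uniform $M$-QAM messages and have independent Gaussian gains. For every arrangement of targets, we determine the signal-to-noise ratio (SNR) needed for symbol error rate $1/K$, up to a factor polynomial in $K$. It is the least $\rho$ such that $\det(I+\rho G_S)\ge M^{|S|}$ for every set $S$ of targets, where $G_S$ is the Gram matrix of their atoms. The lower bound holds for every power-normalized coding matrix and message length $T\ge K$, even if the channel is known. The upper bound uses a Gaussian coding matrix and no pilots. It needs $T\gtrsim K$ symbols and $\gtrsim KT$ samples per antenna, up to factors polylogarithmic in the sample size and the SNR. The receiver knows $K$ and takes time exponential in $K$. For $K$ targets on a line with spacing $\Delta$ resolution cells, where $\log K\ll\log(1/\Delta)\ll K$, the threshold satisfies $\log\mathrm{SNR}\sim2\sqrt{K\log M\,\log(1/\Delta)}$.

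## I. Introduction

A bistatic ISAC receiver must locate targets from echoes whose data it does not know. In [1], the echo of the $k$-th target carries a waveform $Dh_k$, where $D$ is a known coding matrix and $h_k$ is an unknown message. Targets and messages are recovered by lifted atomic norm minimization (LANM), under a minimum separation between the targets.

Separation is also assumed in the earlier guarantees for blind super-resolution by atomic norms [2]–[4], and a recent semi-blind ISAC receiver reports the same limitation [5]. For unconstrained amplitudes the limitation is real. A line cluster of $K$ sources at spacing $\Delta$ amplifies noise by a power of $1/\Delta$ that grows linearly in $K$ [6], [7]. Positive amplitudes allow exact recovery without separation [8], but noise is still amplified [9].

The messages in [1], however, are QAM vectors, which its analysis treats as points of a sphere. Finite alphabets are known to help. Delmas and Abeida computed Cramér–Rao bounds for one or two BPSK or QPSK sources [10]. Blind separation of finite-alphabet mixtures was studied by Talwar, Viberg and Paulraj [11] and by Behr and Munk [12], [13]. The stable recovery theorem of [13] is the closest earlier result to ours. It assumes a minimum distance for the mixed constellation, and it requires $K$ prescribed symbol vectors to occur in the data. For uniform symbols this takes a message length exponential in $K$. That generic gains separate superposed constellations is the idea behind real interference alignment [14], where the gains are known.

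We determine how far the separation condition of [1] can be relaxed for QAM messages. It can be removed, and the price in SNR is an explicit quantity $\rho_\star\le M^K$ determined by the target positions. Under the assumptions of Section III, Theorem 1 gives a pilot-free receiver that works at SNR $K^{O(1)}\rho_\star$ for messages of length nearly linear in $K\log\mathrm{SNR}$. Theorem 2 shows that no coding matrix and no receiver work below $K^{-O(1)}\rho_\star$. For tight lattice clusters, Theorem 3 finds the leading constant of the resulting threshold in decibels.

We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_F$ for the Frobenius norm. Logarithms are natural. The positive constants $c,C,C_0,\dots$ depend only on $M$, and $c,C$ may change from line to line.

## II. System Model and Problem Formulation

Each of $N_r$ antennas takes $n=2N+1$ samples, indexed by $\mathcal I=\{-N,\dots,N\}$. The total number of samples is $L=nN_r$. Let $F_{p\omega}=n^{-1/2}e^{i2\pi p\omega/n}$ for $p,\omega\in\mathcal I$. Target $k$ has gain $\alpha_k$ and position $\boldsymbol\tau_k=(\phi_k,\tau_k,v_k)\in(\mathbb R/\mathbb Z)^3$, consisting of its angle of arrival, delay and Doppler shift. Antenna $r\in\{0,\dots,N_r-1\}$ observes

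$$
y_r=\frac1{\sqrt{N_r}}\sum_{k=1}^K\alpha_ke^{i2\pi r\phi_k}\,\Pi_kDh_k+w_r,\qquad
\Pi_k=\operatorname{diag}(e^{i2\pi pv_k})\,F\operatorname{diag}(e^{-i2\pi\omega\tau_k})F^H. \tag{1}
$$

Here $D=[d_1,\dots,d_T]\in\mathbb C^{n\times T}$, and the noise has independent $\mathcal{CN}(0,\sigma^2)$ entries.

This is the model of [1] without jammers, with the shifts discretized as in [4]. In [1] the angle of departure enters only through a scalar multiplying $\alpha_k$, so we absorb it into the gain. Our $\phi_k$ is the quantity $N_t\phi_k \bmod 1$ of [1].

Define unit-norm atoms by

$$
[a(\boldsymbol\tau)]_{(r,p,\omega)}=\frac{e^{i2\pi(r\phi+pv-\omega\tau)}}{n\sqrt{N_r}} .
$$

Let $B$ have columns $\alpha_ka(\boldsymbol\tau_k)$, let $H$ have rows $h_k^T$, and put $U=BH$. With $\xi_t=\sqrt n\,F^Hd_t$, equation (1) becomes $y=\mathcal X(U)+w$, where

$$
[\mathcal X(U)]_{r,p}=\sum_{t=1}^T\sum_{\omega\in\mathcal I}U_{(r,p,\omega),t}\,e^{i2\pi p\omega/n}\,\xi_t(\omega).
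$$

We measure distance in resolution cells, with wrap-around in each coordinate:

$$
\operatorname{dist}(\boldsymbol\tau,\boldsymbol\tau')=\max\{(N_r-1)|\phi-\phi'|,\ n|\tau-\tau'|,\ n|v-v'|\}.
$$

Let $M=m^2$ with $m\ge2$. The alphabet $\mathcal Q\subset\mathbb C$ is the centered $m\times m$ grid with unit spacing. Its mean energy is $E=(M-1)/6$, and we set $\mathrm{SNR}=E/\sigma^2$. The normalization $\|h_k\|=1$ of [1] only moves a positive scalar from $h_k$ to $\alpha_k$, and we do not use it.

A *relabeling* permutes the targets and replaces each $(\alpha_k,h_k)$ by $(\iota_k\alpha_k,\bar\iota_kh_k)$, with $\iota_k\in\{\pm1,\pm i\}$. It does not change $y$. The symbol error rate (SER) of an estimate $\hat H$ is its fraction of wrong entries, minimized over relabelings.

## III. Conditions of Solvability Without Separation

**Assumption 1.** The entries of $H$ are independent and uniform on $\mathcal Q$.

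**Assumption 2.** The gains are independent $\mathcal{CN}(0,1)$ variables. The gains, messages, coding matrix and noise are mutually independent.

Both QAM data and Gaussian gains are used in the experiments of [1]. The positions are deterministic and arbitrary, and they may coincide.

For $S\subseteq\{1,\dots,K\}$, let $G_S=[a(\boldsymbol\tau_k)^Ha(\boldsymbol\tau_l)]_{k,l\in S}$, and write $G$ for the full matrix. Define

$$
\rho_\star=\min\bigl\{\rho\ge0:\ \det(I+\rho G_S)\ge M^{|S|}\ \text{ for all }S\bigr\}. \tag{2}
$$

These are the inequalities of a Gaussian multiple-access capacity region [15]. That region concerns coded users and a known channel. Here the symbols are uncoded and the channel is unknown.

**Theorem 1.** *Let Assumptions 1 and 2 hold, and let $D$ have independent $\mathcal{CN}(0,1/n)$ entries. Let $\delta,\eta\in(0,1]$ and $\Lambda=\lceil C_0\log(L\cdot\mathrm{SNR})\rceil$. Suppose that*

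$$
T\ge CK\Lambda,\qquad n\ge CKT\Lambda^5, \tag{3}
$$

$$
\mathrm{SNR}\ge \frac{CK^7}{\delta\eta^2}\,\rho_\star. \tag{4}
$$

*The receiver of Section IV, which uses only $y,D,K,M,\sigma$, has the following guarantee with probability at least $1-\delta$. Its SER is at most $\eta$ and, after relabeling, every target satisfies*

$$
|\hat\alpha_k-\alpha_k|+|\alpha_k|\min\{1,\operatorname{dist}(\hat{\boldsymbol\tau}_k,\boldsymbol\tau_k)\}\le C\sqrt{K/\mathrm{SNR}}. \tag{5}
$$

**Theorem 2.** *Let Assumptions 1 and 2 hold, let $T\ge K$ and $\delta\in(0,1]$, and let $D$ be any matrix with $\|D\|_F^2\le2T$. If*

$$
1+\mathrm{SNR}\le \frac{c\,\delta^2}{K^{8}}\,\rho_\star ,
$$

*then every receiver has $\mathbb P(\mathrm{SER}\le1/K)\le\delta$. This holds for all $n$ and $N_r$, even if the receiver is given the gains and positions.*

Thus, for SER $1/K$, fixed $\delta$, and dimensions satisfying (3), the required SNR lies between the orders $K^{-8}\rho_\star$ and $K^9\rho_\star$. Knowing the channel and optimizing $D$ can together save only a factor polynomial in $K$.

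Singletons and the inequality $\det(I+\rho G_S)\ge1+\rho|S|$ give

$$
M-1\le\rho_\star\le (M^K-1)/K .
$$

The upper bound is attained when all targets coincide. Hence the required SNR stays bounded as targets approach one another, and the accuracy (5) does not depend on their distances.

The sample bound in [1, Theorem 1] is printed with $L^4$ on its left side. Since $KT$ free coefficients cannot be recovered from fewer than $KT$ samples, we compare with the claim of its abstract, that the sample size is proportional to the degrees of freedom. Condition (3) has this form up to powers of $\Lambda$, but it is imposed on each antenna. For unconstrained messages, $n\ge KT$ is necessary when all targets share an angle.

## IV. The Receiver and Its Uniqueness Condition

The receiver uses a taper on the time index. Put $b=\lfloor n/(2\Lambda^2)\rfloor$, $N_0=N-\Lambda b$, and

$$
\chi(p)=\exp\bigl(-(|p|-N_0)_+/b\bigr),\qquad p\in\mathbb Z.
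$$

With $n_0=2N_0+1$, we have

$$
n_0\ge n(1-1/\Lambda),\qquad \chi(p+j)\le e\,\chi(p)\ \ (|j|\le b),\qquad \sum_{|p|>N}\chi(p)\le ne^{-\Lambda}. \tag{6}
$$

Let $W$ multiply coordinate $(r,p,\omega)$ by $\sqrt{\chi(p)}$. A *grid position* has coordinates that are multiples of $1/\lceil e^\Lambda\rceil$. A *grid gain* has real and imaginary parts of this form and modulus at most $\Lambda+1$. A *grid matrix* has $K$ columns $\alpha'_ka(\boldsymbol\tau'_k)$ with grid gains and grid positions.

**Step 1.** Find $\hat U$ minimizing $\|y-\mathcal X(U')\|$ over all $U'=[a(\boldsymbol\tau_1'),\dots,a(\boldsymbol\tau'_K)]\Theta$ with grid positions and $\|\Theta\|_F\le R:=\Lambda m\sqrt{KT}$.

**Step 2.** Find a grid matrix $\hat B$ and $\hat H\in\mathcal Q^{K\times T}$ minimizing $\|W(\hat U-\hat B\hat H)\|_F$. Output $\hat H$ and the gains and positions of $\hat B$.

Step 1 only estimates $U$, and its positions may be wrong. The targets are separated in Step 2, for the following reason.

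Identify $\mathcal Q^K$ with a box of side $m$ in a translate of $\mathbb Z^{2K}$. Let $\mathcal E\subset\mathbb Z^{2K}$ consist of the vectors with at most two nonzero coordinates, each of modulus less than $m$. Then $0\in\mathcal E$ and $|\mathcal E|\le16K^2M$. Given a matrix $V$ with $K$ columns, call $x\in\mathcal Q^K$ *$\varepsilon$-isolated* if

$$
\|V(g-x-u)\|>\varepsilon\quad\text{whenever } g\in\mathcal Q^K,\ u\in\mathcal E,\ g\ne x+u .
$$

**Proposition 1.** *Let $V,V'$ be complex matrices of the same size with $K$ columns, and let $\varepsilon\ge6\varepsilon_0$. Suppose that more than a fraction $1-1/(6m)$ of the points $x\in\mathcal Q^K$ are $\varepsilon$-isolated for $V$ and have $Vx$ within distance $\varepsilon_0$ of $V'\mathcal Q^K$. Then, after permuting the columns of $V'$ and multiplying them by powers of $i$, each is within $2\varepsilon_0$ of the corresponding column of $V$.*

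The proof is in Appendix A. Nothing is assumed about $V'$, and only most points of the true constellation need to be isolated. This matters for the threshold, because a union bound over all differences of constellation points would replace $M$ in (2) by $(2m-1)^2$.

## V. Resolution of Clustered Targets

Choose $d\in\{1,2,3\}$ of the three axes. Let $n_j=n$ for delay or Doppler, and $n_j=N_r$ for angle. A *lattice cluster* has $K=\nu^d$ targets, whose coordinates on the chosen axes are $\Delta u_j/n_j$ with $u\in\{0,\dots,\nu-1\}^d$. Their other coordinates agree. We assume $n_j\ge2\nu$ and write $\ell=\log(1/\Delta)$.

**Theorem 3.** *Fix $M$ and $d$. Let $K\to\infty$ with $\ell/\log K\to\infty$ and $\ell/K\to0$. For a lattice cluster,*

$$
\log\rho_\star=(1+o(1))\,x_0,\qquad x_0=\bigl((d+1)!\,K\log M\bigr)^{\frac1{d+1}}(2\ell)^{\frac d{d+1}}.
$$

*Consequently, under Assumptions 1 and 2, the following hold for fixed $\zeta\in(0,1)$.*

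1. *If $\log\mathrm{SNR}\le(1-\zeta)x_0$, $T\ge K$ and $\|D\|_F^2\le2T$, then every receiver has $\mathbb P(\mathrm{SER}\le1/K)\to0$.*
2. *If $\log\mathrm{SNR}\ge(1+\zeta)x_0$, $D$ is as in Theorem 1 and (3) holds, then with probability tending to one our receiver has $\mathrm{SER}\le1/K$ and locates every target to within $o(\Delta)$ cells.*

For $d=1$ the threshold is $x_0=2\sqrt{K\ell\log M}$. By (11) below, the least eigenvalue of $G$ is then at most $e^{-(2-o(1))K\ell}$. A receiver that must handle arbitrary message vectors has to detect perturbations along that eigenvector, so by Lemma 5 it needs $\log\mathrm{SNR}\ge(2-o(1))K\ell$. Up to a constant factor, using the alphabet replaces the required SNR in decibels by its square root.

## VI. Complexity Analysis

Step 1 solves $e^{O(K\Lambda)}$ norm-constrained least-squares problems of size $L\times KT$. In Step 2 there are $e^{O(K\Lambda)}$ grid matrices. For each, the minimization splits into $T$ searches over $M^K$ vectors. The total cost is $(L\cdot\mathrm{SNR})^{O(K)}$. It is polynomial in the sample size and message length for fixed $K$, and exponential in $K$.

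## VII. Conclusion

For independent QAM messages and Gaussian gains, minimum separation can be replaced by a condition on the SNR. With the dimensions (3), that condition is necessary and sufficient up to powers of $K$, which we have not optimized. We leave open whether a receiver that is polynomial in $K$ can approach the threshold, and whether the sample size in (3) can be reduced.

## VIII. Proof of Theorem 1

### A. Auxiliary lemmas

The lemmas are proved in Appendices B–E. The first is used for both theorems.

**Lemma 1.** *Let $Z$ be unitary and $P\succeq0$, both of size $s\times s$, and let $\gamma>0$. Then $\Gamma=\gamma I+\sum_{j=0}^NZ^jPZ^{-j}$ satisfies*

$$
\operatorname{tr}(\Gamma^{-1}P)\le\frac{s}{N+1}\log\Bigl(1+\frac{(N+1)\operatorname{tr}P}{s\gamma}\Bigr).
$$

The next three lemmas assume the hypotheses of Theorem 1. Each of $K,T,L,\rho_\star,1/\delta,1/\sigma$ is then at most $2L\cdot\mathrm{SNR}$. We take $C_0$ so large that $\Lambda\ge2\log(1+K\rho_\star)+2$, and that $e^{-\Lambda}$ absorbs the fixed polynomials in these quantities and $\Lambda$ that occur below.

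**Lemma 2.** *Let the columns of $A$ be $s\le2K$ fixed atoms. With probability at least $1-2e^{-cn/(K\Lambda^3)}$, all $\Theta\in\mathbb C^{s\times T}$ satisfy*

$$
\|WA\Theta\|_F^2\le2\|\mathcal X(A\Theta)\|^2+(s+1)e^{-\Lambda}\|\Theta\|_F^2 .
$$

**Lemma 3.** *Let $\tilde G_S$ be the Gram matrix of the vectors $Wa(\boldsymbol\tau_k)$, $k\in S$. Then $\det(I+6\rho_\star\tilde G_S)\ge M^{|S|}$ for all $S$.*

**Lemma 4.** *Each fixed $x\in\mathcal Q^K$ is $\varepsilon$-isolated for $WB$ with probability at least $1-CK^4\rho_\star\varepsilon^2$.*

### B. Estimating the lifted matrix

Let $\xi$ stack the vectors $\xi_t$. Each of the following events fails with probability at most $\delta/5$.

**(E1)** We have $\max_k|\alpha_k|\le\Lambda$ and $\|\xi\|^2\le10nT/\delta$. This follows from the Gaussian tail and Markov's inequality.

**(E2)** Lemma 2 holds for the true atoms together with any $K$ grid atoms. There are at most $e^{6K\Lambda}$ choices, and $n/(K\Lambda^3)\ge CK\Lambda$.

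Round the true positions to the grid. For any further $K$ grid positions, let $A$ contain the true, rounded and further atoms. The space $\{\mathcal X(A\Theta)\}$ has dimension at most $3KT$.

**(E3)** The projection of $w$ onto each such space has squared norm at most $20\sigma^2KT$. By the Chernoff bound, this fails with probability at most $e^{6K\Lambda}2^{3KT}e^{-10KT}\le e^{-KT}$.

Assume these events. Let $U^\circ$ be $U$ with its positions rounded, and let $B^\circ$ be $B$ with its positions and gains rounded. Then $U^\circ$ is feasible in Step 1, and $B^\circ$ is a grid matrix. Rounding moves an atom by at most $CLe^{-\Lambda}$. Cauchy–Schwarz gives $\|\mathcal X(U')\|\le\|\xi\|\|U'\|_F$ for every $U'$. Hence

$$
\|\mathcal X(U-U^\circ)\|\le\sigma,\qquad\|U-B^\circ H\|_F\le\sigma .
$$

Optimality in Step 1 gives $\|\mathcal X(U-\hat U)+w\|\le\|\mathcal X(U-U^\circ)+w\|$. Both images lie in one of the spaces in (E3), so we may replace $w$ by its projection onto that space. Therefore

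$$
\|\mathcal X(U-\hat U)\|\le\sigma+2\sigma\sqrt{20KT}.
$$

The matrix $U-\hat U$ is a combination of $2K$ atoms with coefficient norm at most $2R$. By (E2), $\|W(U-\hat U)\|_F\le C\sigma\sqrt{KT}$. Comparing the output of Step 2 with $(B^\circ,H)$ now yields

$$
\|W(BH-\hat B\hat H)\|_F^2\le C_1\sigma^2KT. \tag{7}
$$

### C. Separating the targets

Set

$$
\beta=\frac1{20m},\qquad\varepsilon_0^2=\frac{C_1\sigma^2K}{\beta},\qquad\varepsilon^2=\frac{c_1\delta\eta}{K^4\rho_\star}.
$$

For small $c_1$, two more events fail with probability at most $\delta/5$ each.

**(E4)** At most a fraction $\beta$ of $\mathcal Q^K$, and at most a fraction $\eta/2$ of the columns of $H$, fail to be $\varepsilon$-isolated for $WB$. This follows from Lemma 4 and Markov's inequality.

Say that $B'$ *covers* $x$ if $WBx$ is within $\varepsilon_0$ of $WB'\mathcal Q^K$.

**(E5)** For every grid matrix $B'$, the fraction of $\mathcal Q^K$ that it covers is at least the fraction of columns of $H$ that it covers, minus $\beta$. Given the gains, the columns are independent and uniform. Hoeffding's inequality bounds the failure probability by $e^{CK\Lambda}e^{-2\beta^2T}$, which is small by (3).

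Condition (4) implies

$$
\varepsilon\ge6Km\,\varepsilon_0,\qquad 4C_1\sigma^2K/\varepsilon^2\le\eta/2. \tag{8}
$$

By (7), $\hat B$ covers all but a fraction $\beta$ of the columns. By (E4) and (E5), a fraction at least $1-3\beta>1-1/(6m)$ of $\mathcal Q^K$ is both isolated and covered. Proposition 1 gives a relabeling for which

$$
\|W(\hat\alpha_ka(\hat{\boldsymbol\tau}_k)-\alpha_ka(\boldsymbol\tau_k))\|\le2\varepsilon_0\quad\text{for all }k. \tag{9}
$$

Let $x_t$ and $\hat x_t$ be the columns of $H$ and $\hat H$. If the residual of column $t$ in (7) is at most $\varepsilon/2$, then

$$
\|WB(x_t-\hat x_t)\|\le\varepsilon/2+2Km\varepsilon_0\le\varepsilon.
$$

If $x_t$ is also isolated, then $\hat x_t=x_t$. By (7), (8) and (E4), at most $\eta T$ columns fail one of these two conditions. Thus $\mathrm{SER}\le\eta$.

Finally, restrict (9) to $|p|\le N_0$. The normalized inner product of the two restricted atoms is a product of Dirichlet kernels of lengths $N_r$, $n$ and $n_0\ge n/2$. A normalized Dirichlet kernel of length $j$ has modulus at most $1-c\min\{1,(j-1)^2z^2\}$ for $|z|\le1/2$. So the restriction of $\alpha_ka(\boldsymbol\tau_k)$ is at distance at least $c|\alpha_k|\min\{1,\operatorname{dist}(\hat{\boldsymbol\tau}_k,\boldsymbol\tau_k)\}$ from the line spanned by the other atom. This bounds the second term of (5) by $C\varepsilon_0$. The first term follows from (9) and $\|a(\boldsymbol\tau)-a(\boldsymbol\tau')\|\le C\min\{1,\operatorname{dist}(\boldsymbol\tau,\boldsymbol\tau')\}$. ∎

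## IX. Proof of Theorem 2

Let $\Phi_t\in\mathbb C^{L\times K}$ have $k$-th column $N_r^{-1/2}(e^{i2\pi r\phi_k}\Pi_kd_t)_r$. The next lemma, proved in Appendix F, shows that no coding matrix makes the targets much easier to distinguish than $G$ indicates.

**Lemma 5.** *For every $d_t$ and $\gamma\in(0,1]$, we have $\Phi_t^H\Phi_t\preceq\kappa_1^2\|d_t\|^2(G+3\gamma I)$, where $\kappa_1=2K\log(1+1/\gamma)$.*

By the minimality in (2), some nonempty $S$ has $\det(I+\rho_\star G_S)=M^{|S|}$. With probability at least $1-\delta/2$, we have $\max_k|\alpha_k|^2\le2K/\delta$. Condition on such gains, and reveal the messages outside $S$.

After subtracting those messages, the observation is $y=\Psi h+w$. Here $h$ is uniform on $\mathcal Q^{|S|T}$, and the $t$-th block of $\Psi$ consists of the columns in $S$ of $\Phi_t\operatorname{diag}(\alpha)$. A given output has SER at most $1/K$ for at most

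$$
K!\,4^K\binom{KT}{T}M^T\le(4eK^2M)^T
$$

message matrices. Thus the conditional probability of success is at most

$$
(4eK^2M)^T\,M^{-|S|T}\int\max_h p(y\mid h)\,dy. \tag{10}
$$

Every $h$ satisfies $\|h\|^2\le3KET$. Hence

$$
\frac{\|y-\Psi h\|^2}{\sigma^2}+T\ \ge\ \min_{z}\Bigl(\frac{\|y-\Psi z\|^2}{\sigma^2}+\frac{\|z\|^2}{3KE}\Bigr)=y^H(\sigma^2I+3KE\,\Psi\Psi^H)^{-1}y .
$$

The integral in (10) is therefore at most $e^T\det(I+3K\,\mathrm{SNR}\,\Psi^H\Psi)$.

Take $\gamma=1/(3K\rho_\star)$. Since $\rho_\star\le M^K$, we have $\kappa_1\le CK^2$. Apply Fischer's determinant inequality over the $T$ blocks, then Lemma 5, and then concavity of $\log\det$ in $\|d_t\|^2$. This gives

$$
\det(I+3K\,\mathrm{SNR}\,\Psi^H\Psi)\le\det\bigl(I+\rho(G_S+3\gamma I)\bigr)^T,\qquad\rho=\frac{12K^2\kappa_1^2\,\mathrm{SNR}}{\delta}\le\frac{CK^6\,\mathrm{SNR}}\delta .
$$

The hypothesis gives $\rho\le\rho_\star$, so $3\gamma\rho\le1/K$. Since the largest eigenvalue of $G_S$ is at least one,

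$$
\det\bigl(I+\rho(G_S+3\gamma I)\bigr)\le e\det(I+\rho G_S)\le e\,\frac{1+\rho}{1+\rho_\star}M^{|S|}.
$$

Thus (10) is at most $[CK^8(1+\mathrm{SNR})/(\delta\rho_\star)]^T\le\delta/2$. ∎

## X. Proof of Theorem 3

For $j\in\mathbb Z_{\ge0}^d$, write $|j|$ for the sum of its entries. Comparison with an integral gives

$$
\sum_j(x-\lambda|j|)_+=(1+o(1))\frac{x^{d+1}}{(d+1)!\,\lambda^d}\qquad\text{as }x/\lambda\to\infty .
$$

For $x=(1\pm\zeta+o(1))x_0$ and $\lambda=(2+o(1))\ell$, this sum equals $((1\pm\zeta)^{d+1}+o(1))K\log M$. In our regime, $x_0/\ell\to\infty$ and $x_0/\ell=o(\nu)$.

### A. Lower bound on $\rho_\star$

Up to unimodular row factors and normalization, the matrix of atoms has entries $e^{i2\pi\Delta\langle z,u\rangle}$ with $\|z\|_\infty\le1$. Put $q=6\pi\nu\Delta$. The Taylor terms of degree less than $t$ form a matrix of rank at most $\#\{j:|j|<t\}$. The remainder has squared Frobenius norm at most $Kq^{2t}$. If we list the multi-indices as $j^{(1)},j^{(2)},\dots$ by increasing degree, the decreasing eigenvalues of $G$ therefore satisfy

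$$
\lambda_k(G)\le Kq^{2|j^{(k)}|}. \tag{11}
$$

Use $\log(1+e^z)\le z_++\min\{1,e^z\}$ and take $x=(1-\zeta)x_0$. Then

$$
\log\det(I+e^xG)\le\sum_j\bigl(x+\log K-2|j|\log(1/q)\bigr)_++O\bigl((x/\ell)^d\bigr)<K\log M
$$

for large $K$. Hence $\log\rho_\star>(1-\zeta)x_0$.

### B. Upper bound on $\rho_\star$

Fix $S$. Split it into slices by the first coordinate, and number the slices $0,1,\dots$ by decreasing size. Repeat within each slice for the remaining coordinates. Each $k\in S$ receives a label $j(k)\in\{0,\dots,\nu-1\}^d$. For every nonincreasing function $\psi$,

$$
\sum_{k\in S}\psi(|j(k)|)\ge\frac{|S|}{\nu^d}\sum_{j\in\{0,\dots,\nu-1\}^d}\psi(|j|). \tag{12}
$$

This follows by induction on $d$, the case $d=0$ being trivial. The slice $S_t$ numbered $t$ contributes at least $|S_t|\nu^{1-d}\sum_{j'}\psi(t+|j'|)$. Both $|S_t|$ and this sum are nonincreasing in $t$, so Chebyshev's sum inequality gives (12).

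Order $S$ lexicographically by labels, and fix $k$. On axis $l$, mark the $j_l(k)$ coordinate values of the slices that precede the slice of $k$ at level $l$. Every earlier target has a marked coordinate, and $k$ has none.

Let $b_l=\lfloor n_l/(2\nu)\rfloor$. Shifting the index of axis $l$ by $b_l$, in the appropriate direction, multiplies the atom at $u$ by $z_l^{u_l}$, where $z_l=e^{i2\pi\Delta b_l/n_l}$. For each marked value $u'$, apply this shift minus $z_l^{u'}$ times the identity. Keep only the indices for which all shifts remain in range, which is at least half of each axis.

The resulting linear map has norm at most $2^{|j(k)|}$ and annihilates all earlier atoms. On the retained indices it multiplies the $k$-th atom by $|j(k)|$ factors, each of modulus at least $4\Delta b_l/n_l\ge\Delta/\nu$. So the squared distance from that atom to the span of the earlier ones is at least $2^{-d}(\Delta/2\nu)^{2|j(k)|}$. Taking successive Schur complements,

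$$
\log\det(I+e^xG_S)\ge\sum_{k\in S}\bigl(x-d\log2-2|j(k)|\log(2\nu/\Delta)\bigr)_+ .
$$

Take $x=(1+\zeta)x_0$ and apply (12). Since $x_0/\ell=o(\nu)$, the box in (12) contains every multi-index with a nonzero term. The right side is thus at least $|S|\log M$ for large $K$, uniformly in $S$. Hence $\log\rho_\star\le(1+\zeta)x_0$.

The two consequences follow from Theorems 1 and 2 with $\delta=\eta=1/K$, since $\log K=o(x_0)$. For the positions, use (5), $\ell=o(x_0)$, and $\mathbb P(\min_k|\alpha_k|<1/K)\le1/K$. ∎

## Appendix A: Proof of Proposition 1

Let $\mu$ be the uniform measure on $\mathcal Q^K$, and let $\mathcal G$ be the set of points in the hypothesis. Choose $f:\mathcal G\to\mathcal Q^K$ with $\|Vx-V'f(x)\|\le\varepsilon_0$. For distinct $x,g\in\mathcal G$, isolation gives

$$
\|V'(f(x)-f(g))\|>\varepsilon-2\varepsilon_0\ge4\varepsilon_0. \tag{13}
$$

Thus $f$ is injective, and $\mu(f(\mathcal G))>1-1/(6m)$.

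Fix $j$, and let $\mathbf e_j$ be the $j$-th unit vector of $\mathbb C^K$. Let $\mathcal P$ be the set of $x\in\mathcal G$ such that $f(x)+\mathbf e_j=f(g)$ for some $g\in\mathcal G$. For such $x$, put $z(x)=g-x\ne0$. Then

$$
\mu(\mathcal P)>1-\frac1m-\frac1{3m}\ge\frac{m-1}{m+1},\qquad\|Vz(x)-V'\mathbf e_j\|\le2\varepsilon_0. \tag{14}
$$

*The map $z$ is locally constant.* Suppose that $x,\tilde x\in\mathcal P$ differ in at most two real coordinates, and let $g,\tilde g$ be their partners. The vector $z(\tilde x)-z(x)=\tilde g-g-(\tilde x-x)$ has image under $V$ of norm at most $4\varepsilon_0$. Since $g$ is isolated, $z(\tilde x)=z(x)$.

*Some $z(x)$ is a unit step.* Suppose instead that $\|z(x)\|_1\ge2$ on all of $\mathcal P$, the norm being taken in $\mathbb Z^{2K}$. Call $\tilde x\in\mathcal Q^K$ a *shadow* of $x\in\mathcal P$ if it differs from $x$ in one real coordinate and $\tilde x+z(x)\notin\mathcal Q^K$. Each $x$ has exactly $\|z(x)\|_1$ shadows. By local constancy, no shadow lies in $\mathcal P$.

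Two points with the same shadow $\tilde x$ differ in at most two coordinates, so they have the same $z$. Each differs from $\tilde x$ in the unique coordinate where $\tilde x+z$ leaves the box. Hence $\tilde x$ is a shadow of at most $m-1$ points. Double counting gives $2\mu(\mathcal P)\le(m-1)(1-\mu(\mathcal P))$, which contradicts (14).

It follows that $\|V'\mathbf e_j-\iota_jV\mathbf e_{k(j)}\|\le2\varepsilon_0$ for some index $k(j)$ and some power $\iota_j$ of $i$.

*The map $j\mapsto k(j)$ is injective.* If $k(j)=k(l)$ with $j\ne l$, then $u=\bar\iota_j\mathbf e_j-\bar\iota_l\mathbf e_l$ satisfies $\|V'u\|\le4\varepsilon_0$. The points $x'$ with $x',x'+u\in f(\mathcal G)$ have measure at least $(1-1/m)^2-1/(3m)>0$. This contradicts (13). ∎

## Appendix B: Proof of Lemma 1

We use the log-determinant telescoping argument of stochastic regression [16]. Let $\Gamma_l=\gamma I+\sum_{j=0}^lZ^jPZ^{-j}$ and $\Gamma_{-1}=\gamma I$. Then $\Gamma_l-P=Z\Gamma_{l-1}Z^{-1}$. For $0\le l\le N$, the inequality $z\le-\log(1-z)$ gives

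$$
\operatorname{tr}(\Gamma^{-1}P)\le\operatorname{tr}(\Gamma_l^{-1}P)\le\log\det\Gamma_l-\log\det\Gamma_{l-1}.
$$

Sum over $l$, and use $\det\Gamma\le(\operatorname{tr}\Gamma/s)^s$. ∎

## Appendix C: Proof of Lemma 2

Averaging over translates to bound an exponential sum at a point is an idea of Borwein and Erdélyi [17]. We combine it with Lemma 1 to control the band edges.

Let $\mathbf c_{p,\omega}\in\mathbb C^s$ have entries $e^{-i2\pi(pv_j-\omega\tau_j)}$. Then $\mathbf c_{p,\omega}=Z_1^pZ_2^\omega\mathbf 1$ for diagonal unitary matrices $Z_1,Z_2$. Put

$$
P=n^{-2}\sum_{p\in\mathbb Z}\chi(p)\,\mathbf c_{p,0}\mathbf c_{p,0}^H,\qquad\Gamma_J=e^{-\Lambda}I+\sum_{\omega\in J}Z_2^\omega PZ_2^{-\omega}.
$$

Write $\Gamma=\Gamma_{\mathcal I}$, $\Gamma_\pm=\Gamma_{\pm\{0,\dots,N\}}$, and $l_\pm(p)=\mathbf c_{p,0}^H\Gamma_\pm^{-1}\mathbf c_{p,0}$.

Since $\operatorname{tr}P\le2s/n$, Lemma 1 gives $\sum_p\chi(p)l_\pm(p)\le8nK\Lambda$. For $|j|\le b$, (6) gives $Z_1^j\Gamma_\pm Z_1^{-j}\succeq\Gamma_\pm/e$, and hence $\chi(p)l_\pm(p)\le e^2\chi(p+j)l_\pm(p+j)$. Averaging over $j$ yields

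$$
\chi(p)\bigl(l_+(p)+l_-(p)\bigr)\le\kappa:=32e^2K\Lambda^3\quad\text{for all }p. \tag{15}
$$

For $\Theta=[\theta_1,\dots,\theta_T]$, define the $n\times nT$ matrix

$$
[V_\Theta]_{p,(t,\omega)}=n^{-1}\sqrt{\chi(p)}\,e^{i2\pi p\omega/n}\,\mathbf c_{p,\omega}^H\theta_t .
$$

By (6),

$$
\|V_\Theta\|_F^2\le\|\Gamma^{1/2}\Theta\|_F^2\le\|V_\Theta\|_F^2+(s+1)e^{-\Lambda}\|\Theta\|_F^2. \tag{16}
$$

For a unit vector $u$, let $g_\omega=\sum_{p\in\mathcal I}u_p\sqrt{\chi(p)}\,e^{-i2\pi p\omega/n}\mathbf c_{p,0}$. The entries of $u^HV_\Theta$ are $n^{-1}(Z_2^\omega g_\omega)^H\theta_t$. For each $\omega\in\mathcal I$, the matrix $Z_2^{-\omega}\Gamma Z_2^\omega$ dominates $\Gamma_+$ or $\Gamma_-$. Parseval's identity and (15) therefore give

$$
\|u^HV_\Theta\|^2\le\frac{\|\Gamma^{1/2}\Theta\|^2}{n^2}\sum_{\omega\in\mathcal I} g_\omega^H(\Gamma_+^{-1}+\Gamma_-^{-1})g_\omega\le\frac\kappa n\|\Gamma^{1/2}\Theta\|^2. \tag{17}
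$$

We now use the following theorem of Krahmer, Mendelson and Rauhut [18, Theorem 3.1]. Let $\mathcal V$ be a set of matrices with Frobenius radius $r_F$, operator-norm radius $r_o$, and Talagrand functional $\gamma_2$ in the operator norm. For a standard Gaussian vector $\xi$ and $t>0$,

$$
\sup_{V\in\mathcal V}\bigl|\|V\xi\|^2-\|V\|_F^2\bigr|\le C\bigl(\gamma_2(\gamma_2+r_F)+r_Fr_o\bigr)+t,
$$

except with probability $2\exp\bigl(-c\min\{t^2/(r_o^2(\gamma_2+r_F)^2),\,t/r_o^2\}\bigr)$. The case of complex $\xi$ follows on replacing $V$ by $[V,iV]/\sqrt2$.

Take $\mathcal V=\{V_\Theta:\|\Gamma^{1/2}\Theta\|_F\le1\}$. By (16) and (17), $r_F\le1$ and $r_o\le\sqrt{\kappa/n}$. Consider the Frobenius unit ball of $\mathbb C^{s\times T}$, where $s\le2T$. Its metric entropy at operator-norm radius $z\le1$ is at most $CT/z^2$ by the dual Sudakov inequality [19]. It is also at most $2sT\log(3/z)$ by volume comparison. Dudley's integral, split at $z=1/s$, and (17) give

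$$
\gamma_2\le C\sqrt{\kappa T/n}\,\log(2K).
$$

By (3), the supremum above is at most $1/2$ with probability at least $1-2e^{-cn/\kappa}$. On this event, homogeneity and (16) give, for all $\Theta$,

$$
\|V_\Theta\|_F^2\le2\|V_\Theta\xi\|^2+(s+1)e^{-\Lambda}\|\Theta\|_F^2.
$$

Apply this to $\Theta_r=N_r^{-1/2}\operatorname{diag}(e^{i2\pi r\phi_j})\Theta$ and sum over $r$. The left sides sum to $\|WA\Theta\|_F^2$. Also $[V_{\Theta_r}\xi]_p=\sqrt{\chi(p)}\,[\mathcal X(A\Theta)]_{r,p}$ and $\chi\le1$. ∎

## Appendix D: Proof of Lemma 3

Separating the time indices gives $G_S=\sum_{p\in\mathcal I}Z^pPZ^{-p}$, with $Z$ diagonal unitary and $P\succeq0$. Put $\rho=6\rho_\star$ and

$$
\psi(j)=\log\det\Bigl(I+\rho\sum_{p=0}^{j-1}Z^pPZ^{-p}\Bigr).
$$

Any $j$ consecutive indices give the same value. Thus

$$
\psi(j+1)-\psi(j)=\log\det\bigl(I+\rho P^{1/2}X_j^{-1}P^{1/2}\bigr),\qquad X_j=I+\rho\sum_{p=1}^jZ^pPZ^{-p}.
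$$

These increments are nonincreasing, and $\psi(0)=0$. Let $\vartheta=n/n_0\le1+2/\Lambda$. Since $\chi=1$ on $n_0$ consecutive indices,

$$
\log\det(I+\rho\tilde G_S)\ge\psi(n_0)\ge\vartheta^{-1}\log\det(I+\rho G_S).
$$

Each eigenvalue $g$ of $G_S$ lies in $[0,K]$. By the mean value theorem,

$$
(1+\rho_\star g)^\vartheta\le1+\vartheta\rho_\star g\,(1+K\rho_\star)^{2/\Lambda}\le1+2e\rho_\star g\le1+\rho g .
$$

Hence $\det(I+\rho\tilde G_S)\ge\det(I+\rho_\star G_S)\ge M^{|S|}$. ∎

## Appendix E: Proof of Lemma 4

Put $\rho=6\rho_\star$ and $\tilde a_k=Wa(\boldsymbol\tau_k)$. Fix $u\in\mathcal E$. The set $\mathcal Z=\mathcal Q^K-x-u$ is a product of $K$ sets, each consisting of $M$ Gaussian integers.

Let $z\in\mathcal Z$ be nonzero, with support $S$. The vector $WBz$ is centered complex Gaussian, with covariance at least $\sum_{k\in S}\tilde a_k\tilde a_k^H$. Therefore

$$
\mathbb P(\|WBz\|\le\varepsilon)\le e\,\mathbb E\,e^{-\|WBz\|^2/\varepsilon^2}\le\frac e{\det(I+\varepsilon^{-2}\tilde G_S)}. \tag{18}
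$$

Choose pivots $k_1,k_2,\dots\in S$ greedily. At step $j$, maximize the squared distance $\lambda_j$ from $\tilde a_{k_j}$ to the span $Y_{j-1}$ of the previous pivots. Stop, after $q$ steps say, when all squared distances are at most $1/(K\rho)$. We have $q\ge1$ because $\|\tilde a_k\|^2\ge1/2$. The principal minor on the pivots shows that (18) is at most $e\,\varepsilon^{2q}/\prod_j\lambda_j$.

The pivot sequence determines a set $\bar S\supseteq S$. It consists of all $k$ such that $\tilde a_k$ has squared distance at most $\lambda_j$ from $Y_{j-1}$ for each $j\le q$, and at most $1/(K\rho)$ from $Y_q$. Apply Hadamard's inequality in an orthonormal basis adapted to $Y_1\subset\dots\subset Y_q$. Together with Lemma 3, it gives

$$
M^{|\bar S|}\le\det\Bigl(I+\rho\sum_{k\in\bar S}\tilde a_k\tilde a_k^H\Bigr)\le e\prod_{j=1}^q(1+K\rho\lambda_j)\le e\,(2K\rho)^q\prod_{j=1}^q\lambda_j .
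$$

At most $M^{|\bar S|}$ vectors $z\in\mathcal Z$ have this pivot sequence. Their probabilities (18) thus sum to at most $e^2(2K\rho\varepsilon^2)^q$. There are at most $K^q$ sequences of length $q$. So if $2K^2\rho\varepsilon^2\le1/2$,

$$
\mathbb P\bigl(\exists z\in\mathcal Z\setminus\{0\}:\|WBz\|\le\varepsilon\bigr)\le e^2\sum_{q\ge1}(2K^2\rho\varepsilon^2)^q\le4e^2K^2\rho\varepsilon^2 .
$$

Otherwise the final bound exceeds one and holds trivially. A union bound over $u\in\mathcal E$ completes the proof. ∎

## Appendix F: Proof of Lemma 5

Let $u_p,z_\omega\in\mathbb C^K$ have entries $e^{-i2\pi pv_k}$ and $e^{-i2\pi\omega\tau_k}$. Put

$$
\Gamma_1=\gamma I+n^{-1}\sum_{p\in\mathcal I}u_pu_p^H,\qquad\Gamma_2=\gamma I+n^{-1}\sum_{\omega\in\mathcal I}z_\omega z_\omega^H .
$$

Every index is an endpoint of a run of $N+1$ consecutive indices in $\mathcal I$. Lemma 1 therefore gives $u_p^H\Gamma_1^{-1}u_p\le\kappa_1$ and $z_\omega^H\Gamma_2^{-1}z_\omega\le\kappa_1$.

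For $\theta\in\mathbb C^K$, let $\Xi_{p\omega}=u_p^H\operatorname{diag}(\theta)z_\omega$. Then $\sum_k\theta_k\Pi_k=(\Xi\circ F)F^H$, where $\circ$ is the entrywise product. With $Y=\Gamma_1^{1/2}\operatorname{diag}(\theta)\Gamma_2^{1/2}$, we have

$$
\Xi_{p\omega}=(\Gamma_1^{-1/2}u_p)^H\,Y\,(\Gamma_2^{-1/2}z_\omega).
$$

Schur's inequality [20] states that $\|[f_p^Hg_\omega]\circ F\|\le\max_p\|f_p\|\,\max_\omega\|g_\omega\|\,\|F\|$ for any vectors $f_p,g_\omega$. Hence

$$
\Bigl\|\sum_k\theta_k\Pi_k\Bigr\|^2\le\kappa_1^2\|Y\|_F^2=\kappa_1^2\bigl(n^{-2}\|\Xi\|_F^2+(2\gamma+\gamma^2)\|\theta\|^2\bigr).
$$

Replace $\theta_k$ by $N_r^{-1/2}e^{i2\pi r\phi_k}\theta_k$ and sum over $r$. This gives $\|\Phi_t\theta\|^2\le\kappa_1^2\|d_t\|^2\,\theta^H(G+3\gamma I)\theta$. ∎
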